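\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Multi-Agent Bandits with Pareto Rewards:\\ Hidden Actions Cost $\log\log^* T$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng et al.\ recently bounded the regret of cooperative heavy-tailed bandits under three forms of information asymmetry and tested their algorithms on Pareto rewards with a common shape. We determine the optimal dependence on the horizon $T$ for that reward family, and find that the three settings are pairwise different. If either rewards or actions are shared, regret can be bounded on every instance. If neither is, a rate $f(T)$ is attainable on every instance if and only if $f(T)/\log\log^*T\to\infty$, where $\log^*$ is the iterated logarithm. A known lower bound on the gaps makes the optimal rate exactly $\log\log^*T$, and a promise that the optimum is unique restores bounded regret. In the worst case over instances the dividing line moves: minimax regret is $\Theta(1)$ with common rewards and $\Theta(\log\log T)$ with independent rewards, whether or not actions are observed.
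\end{abstract}

\section{Introduction}

A bandit learner usually pays regret of order $\log T$, because no finite sample rules out that an apparently poor arm is the best one~\cite{lr}. The same order is achievable when rewards have only a bounded moment of order $1+\varepsilon$~\cite{bcl}. A team of learners has a second difficulty: a player who cannot see the others' actions may not know which arm produced its sample.

Chang, Jafarnia-Jahromi and Jain~\cite{cjj} introduced a model of such teams in which rewards depend on the joint action and messages are forbidden. Chang and Lu~\cite{cl} used observed deviations as signals, and~\cite{npc} refined the bounds for Bernoulli rewards. Feng et al.~\cite{feng} treated heavy tails. They obtain $O(\log T)$ regret when rewards are common (Problem~A) or actions are observed (Problem~B), and $O(\log^2T)$ when neither holds (Problem~C), using a deterministic exploration schedule~\cite{vlz}. They ask for lower bounds that would show whether Problem~C is really harder. Obstructions to coordination are known for players who must avoid collisions~\cite{bb,ls}, but we know of no earlier lower bound that separates Problems A, B and C in their dependence on $T$.

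The experiments of~\cite{feng} use Pareto laws that differ only in scale. In this family every sample is a sure upper bound on the scale, so a single learner has bounded regret. This is unlike Pareto arms with unknown individual shapes, which require $\log T$~\cite{ck}; other sources of bounded regret are studied in~\cite{bpr,lm}. On this family, any growth of regret with $T$ is caused by information asymmetry alone. How much growth is unavoidable?

\textbf{Our contributions.} Table~\ref{tab} gives the answer, with matching upper and lower bounds. The main result is a lower bound for Problem~C (Theorem~\ref{thm:Clow}) and a protocol that matches it (Theorem~\ref{thm:Cup}). The rate has a simple explanation. A player's evidence against an arm is worthless if its partners had already abandoned that arm. At time $t$ they may have been misled into doing so with probability $e^{-O(t)}$, so the player must check again by time $e^{O(t)}$, about $\log^*T$ times in all. Prearranging $n$ samples of each arm reduces the chance that these checks are needed to $e^{-\Theta(n)}$. Balancing the two costs gives $n\approx\log\log^*T$. We also show that in Problem~B the worst-case cost of coordination cannot be independent of the horizon (Theorem~\ref{thm:Blow}).

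The lower bounds splice the views of different players from different runs, a device from distributed computing~\cite{hm} and communication complexity~\cite{kn}. The protocols borrow aspiration levels~\cite{cas} and content and discontent states~\cite{myp} from learning in games.

\begin{table}[t]
\caption{Optimal regret for Pareto rewards with a common shape. The first row is the guarantee of~\cite{feng} under a moment condition.}
\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
& \textbf{Prob.\ A} & \textbf{Prob.\ B} & \textbf{Prob.\ C}\\
\midrule
Bound in~\cite{feng} & $O(\log T)$ & $O(\log T)$ & $O(\log^2T)$\\
\midrule
Each instance & $\Theta(1)$ & $\Theta(1)$ & any $\omega(\log\log^*T)$\\
\quad gap bound known & $\Theta(1)$ & $\Theta(1)$ & $\Theta(\log\log^*T)$\\
\quad unique optimum & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\
Worst case & $\Theta(1)$ & $\Theta(\log\log T)$ & $\Theta(\log\log T)$\\
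\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Multi-agent bandits}

There are $M\ge2$ players, and player $i$ has actions $1,\dots,K_i$ with $K_i\ge2$. The set $\A$ of joint arms has size $N=\prod_iK_i$. In round $t$ the players simultaneously choose the components of a joint arm $a(t)$. Arm $a$ has mean $\mu_a$ and gap $\Delta_a=\mu^\star-\mu_a$, where $\mu^\star=\max_a\mu_a$. The regret is $R_T=\E\sum_{t\le T}\Delta_{a(t)}$. Several arms may be optimal, and $a^\star$ denotes a fixed one. The information structures are those of~\cite{feng}.

\emph{Problem~A.} Everyone sees the same reward, and nobody sees the others' actions.

\emph{Problem~B.} Everyone sees $a(t)$, and each player privately receives an independent reward from that arm.

\emph{Problem~C.} Rewards are as in Problem~B, and nobody sees the others' actions.

A \emph{protocol} makes each player's action a measurable function of its past observations and of a random seed $\xi$, which is independent of the reward noise. Our lower bounds allow the players to share $\xi$ and to know $T$. Our protocols use only private coins. A rate $f:\mathbb N\to[1,\infty)$ is \emph{attainable} on a class of instances if a single protocol, not depending on $T$, has $\sup_TR_T/f(T)<\infty$ on each instance of the class.

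\subsection{Pareto rewards}

Fix a known shape $\alpha>1$. Arm $a$ has mean $\mu_a\in(0,1]$, and its reward $X$ is Pareto with shape $\alpha$ and scale $\mu_a(\alpha-1)/\alpha$. These laws satisfy the moment condition of~\cite{feng} for $\varepsilon<\alpha-1$, and the experiments there take $\alpha=2$. We call $Y=\alpha\log(\alpha X/(\alpha-1))$ the \emph{observation}. It satisfies
\[
Y=\theta_a+E,\qquad \theta_a=\alpha\log\mu_a\le0,
\]
where the \emph{noise} $E$ is exponential with mean $1$. An instance is thus a vector of \emph{locations} $\theta\in(-\infty,0]^{\A}$.

Let $\theta^\star=\max_a\theta_a$ and $d_a=\theta^\star-\theta_a$. We write $d$ and $\Delta_{\min}$ for the smallest positive values of $d_a$ and $\Delta_a$, and ignore the instances in which all arms are optimal. An observation of $a$ falls below $\theta^\star$ with probability $p_a=1-e^{-d_a}$. Since $\Delta_a=\mu^\star(1-e^{-d_a/\alpha})$, concavity gives
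\begin{equation}\label{eq:norm}
\frac{\mu^\star}{\alpha}\bar R_T\le R_T\le\bar R_T,
\qquad \bar R_T:=\E\sum_{t\le T}p_{a(t)}.
\end{equation}
Set $\tau_0=1$, $\tau_{k+1}=2^{\tau_k}$ and $\log^*T=\max\{k:\tau_k\le T\}$. Asymptotic notation treats $\alpha$, $M$ and $N$ as fixed.

\subsection{Minima and changes of measure}

\begin{lemma}\label{lem}
(i) Fix a player and a deterministic set of $n$ rounds. Its smallest noise $E_{\min}$ in these rounds is exponential with rate $n$. If the arms played have locations in $[x,y]$, its smallest observation lies in $[x,y+E_{\min}]$.

(ii) Suppose the locations of $n$ prescribed observations are raised by amounts in $[0,\delta]$, which may depend on the arms played. Then the probability of any event determined by $\xi$ and the observations grows by a factor of at most $e^{\delta n}$.
\end{lemma}

\begin{proof}
For the upper bound in (i), consider the round in which $E_{\min}$ occurs; the rest is immediate. For (ii), given $\xi$ the joint density of the observations is a product of factors $e^{x-y}\one\{y\ge x\}$, where $x$ is the location of the observation $y$. Raising $x$ by at most $\delta$ multiplies a factor by at most $e^\delta$.
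\end{proof}

\section{Problem~A: Common Rewards, Unobserved Actions}

As noted in~\cite{cjj,feng}, players with common rewards can jointly run any deterministic single-agent rule. Let $U_a$ be the smallest observation of arm $a$ so far, with $\min\emptyset=\infty$. The team plays the lexicographically first maximizer of $U_a$. This is the known-shape form of the index in~\cite{ck}, and it serves as our baseline.

\begin{theorem}\label{thm:A}
This rule pulls each suboptimal arm $a$ at most $1/p_a$ times in expectation. Hence $R_T\le N-1$ for all $\theta$ and $T$.
\end{theorem}

\begin{proof}
We always have $U_{a^\star}\ge\theta^\star$. Each pull of $a$ gives an observation below $\theta^\star$ with probability $p_a$, after which $a$ is never played. Now apply~\eqref{eq:norm}.
\end{proof}

\section{Problem~B: Independent Rewards, Observed Actions}

When actions are visible, player~1 can direct the team through deviations, as in~\cite{cl,feng}. Announcing every change of the maximizer would cost unbounded regret when arms tie, so player~1 announces a set of arms instead.

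Play proceeds in cycles $k=1,2,\dots$, with $S_0=\A$. At the start of cycle $k$, player~1 computes from its own observations
\[
S_k=\{a:U_a\ge\max\nolimits_bU_b-k^{-1/2}\}.
\]
The others expect $S_{k-1}$ to be played again in lexicographic order. If $S_k\ne S_{k-1}$, player~1 deviates in the first round and spells out $S_k$ in binary during the next $N$ rounds; these $N+1$ observations are ignored. The team then plays each arm of $S_k$ once.

\begin{theorem}\label{thm:B}
This protocol has $\sup_TR_T(\theta)<\infty$ for every $\theta$.
\end{theorem}

\begin{proof}
Let $B_k$ be the event that $\max_bU_b>\theta^\star+k^{-1/2}$ at the start of cycle $k$. The maximum never increases, and every cycle plays its maximizers. Some arm is a maximizer at the start of at least $k/N$ of the first $k$ cycles. On $B_k$, its first $\lceil k/N\rceil-1$ noise values all exceed $k^{-1/2}$. Hence $\Pr(B_k)\le Ne^{1-\sqrt k/N}$, which is summable. Outside $B_k$, the set $S_k$ contains every optimal arm.

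Once $k^{-1/2}\le d/2$, a suboptimal arm $a$ belongs to $S_k$ only if $U_a\ge\theta_a+d/2$. Each pull destroys this inequality forever with probability $1-e^{-d/2}$. So the expected number of cycles in which $S_k$ differs from the set of optimal arms is finite. Regret arises only in these cycles and their immediate successors, and a cycle has at most $2N+1$ rounds.
\end{proof}

Unlike Theorem~\ref{thm:A}, this bound cannot be made uniform in $\theta$. A team that reacts quickly to a small gap must sometimes react when there is none.

\begin{theorem}\label{thm:Blow}
In Problem~B, and hence in Problem~C, every protocol satisfies
\[
\sup_\theta R_T(\theta)\ge\frac{1-o(1)}{64e\alpha M}\log\log T .
\]
\end{theorem}

\begin{proof}
Let $\rho$ be the larger of $1$ and $\sup\{\bar R_T(\theta):\theta^\star\ge-1\}$, and let $\Gamma=\lceil512M\rho\rceil$. Put $x=(1,\dots,1)$ and $y=(2,\dots,2)$. Let $\theta^0$ equal $-1$ on $\{x,y\}$ and $-2$ elsewhere. Fix $t=\Gamma^k\le T$ with $k\ge1$, the window $J=(t/\Gamma,t]$, and $\delta=64\rho/t\le1$. Obtain $\theta^x$ and $\theta^y$ from $\theta^0$ by raising the location of $x$, respectively $y$, by $\delta$.

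\emph{Step~1: Three runs.} Run the protocol three times with the same seed and noise. Before $J$, all observations are generated from $\theta^0$. During $J$, run~I uses $\theta^x$, run~II uses $\theta^y$, and run~III uses $\theta^x$ for player~1 and $\theta^y$ for everyone else.

If all three runs stay in $\{x,y\}$ throughout $J$, their joint actions coincide. Indeed, suppose they coincide before some round of $J$. Then player~1 has the same history in runs I and III, and player~2 has the same history in runs II and III. Since one component determines an element of $\{x,y\}$, the runs also coincide in that round.

\emph{Step~2: The runs must differ.} Under $\theta^x$, every $a\ne x$ has $p_a\ge\delta/2$. Since $|J|\ge t/2$, Markov's inequality shows that $x$ is played in more than half of $J$ with probability at least $1-8\rho/(\delta t)=7/8$. By Lemma~\ref{lem}(ii), the same event has probability at least $\frac78e^{-M\delta t/\Gamma}\ge\frac78e^{-1/8}>\frac34$ in run~I. The same holds for $y$ in run~II. So these two runs differ with probability at least $1/2$. By Step~1, one of the three runs leaves $\{x,y\}$ during $J$ with probability at least $1/6$.

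\emph{Step~3: Summing over windows.} By Lemma~\ref{lem}(ii), under $\theta^0$ the team leaves $\{x,y\}$ during $J$ with probability at least $e^{-M\delta t}/6=e^{-64M\rho}/6$. The windows are disjoint, so
\[
\rho\ge\bar R_T(\theta^0)\ge\frac{1-e^{-1}}6\,e^{-64M\rho}\left\lfloor\frac{\log T}{\log\Gamma}\right\rfloor .
\]
Either $\rho>\log\log T$, or $\log\Gamma=O(\log\log\log T)$ and taking logarithms gives $64M\rho\ge(1-o(1))\log\log T$. Finally, $\theta^\star\ge-1$ implies $\mu^\star\ge1/e$, and~\eqref{eq:norm} completes the proof.
\end{proof}

Theorem~\ref{thm:minimax} below matches this order even with hidden actions.

\section{Problem~C: Independent Rewards, Unobserved Actions}

\subsection{The lower bound}

Write $a_{-j}$ for the components of $a$ other than the $j$th. An instance has a \emph{suboptimal line} if there are a player $j$ and an arm $b$ such that every $a$ with $a_{-j}=b_{-j}$ is suboptimal. Every instance with a unique optimum has one.

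Given such $\theta,j,b$ and a number $\delta>0$, put $v=\min_a\theta_a-\delta$ and define two further instances:
\[
\varphi_a=v-\delta\,\one\{a_j=b_j\},\qquad
\psi_a=\varphi_a+2\delta\,\one\{a=b\}.
\]
Under $\varphi$, only player $j$ matters, and it should avoid $b_j$. Under $\psi$, the unique optimum is $b$, but player $j$ can learn nothing from the others while it avoids $b_j$. The next inequality resembles the two-instance bound behind the classical $\log T$ rate~\cite[Thm.~6]{bpr}, with a third instance and with $\log^*T$ in place of $T$.

\begin{theorem}\label{thm:Clow}
There is $c>0$, depending only on $\theta,\delta,\alpha$ and $M$, such that every protocol for Problem~C and every $T$ satisfy
\[
R_T(\varphi)+R_T(\psi)\ge c\left\lfloor\frac{\log^*T}2\right\rfloor
\exp\!\left(-\frac{2\delta R_T(\theta)}{\Delta_{\min}(\theta)}\right).
\]
\end{theorem}

\begin{proof}
\emph{Step~1: Splicing.} Draw $\xi$ and run the protocol twice with this seed and with independent noise: run~I on $\theta$ and run~II on $\varphi$. Let $Q$ be the joint law. Form the array $y=(y^i_s)$ by taking the observations of player $j$ from run~II and those of all other players from run~I. A player's actions depend only on $\xi$ and its own observations. Feeding $(\xi,y)$ to the protocol therefore produces the joint actions
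\[
a(s)=\bigl(a^{\rm I}_{-j}(s),\,a^{\rm II}_j(s)\bigr).
\]
Because $\varphi_a$ depends only on $a_j$, we have $y^j_s=\varphi_{a(s)}+E_s$, where $E_s$ is the noise of player $j$ in run~II.

Let $S=\{s\le T:a^{\rm I}_{-j}(s)=b_{-j}\}$. Let $H_t$ be the event that $E_s\ge2\delta$ for all $s\in S$ with $s\le t$. The set $S$ is independent of $(E_s)$, and all its rounds are suboptimal in run~I. By Jensen's inequality,
\begin{equation}\label{eq:H}
Q(H_T)=\E e^{-2\delta|S|}\ge e^{-2\delta R_T(\theta)/\Delta_{\min}(\theta)}.
\end{equation}

\emph{Step~2: The spliced history is possible under $\psi$.} Let $C=M(\delta-v)$. We claim that for $t\le T$ and every measurable $g\ge0$ depending on $\xi$ and the first $t$ rounds of $y$,
\begin{equation}\label{eq:com}
\E_Q[\one_{H_t}\,g]\le e^{Ct}\,\E_\psi[g].
\end{equation}
Fix $\xi$, and let $D_t$ be the set of arrays with $y^i_s\ge\psi_{a(s)}$ for all $i$ and all $s\le t$. On $H_t$ the spliced array lies in $D_t$. For $i\ne j$ this holds because $y^i_s\ge\min_a\theta_a=\max_a\psi_a$. For player $j$, either $a(s)\ne b$ and $\psi_{a(s)}=\varphi_{a(s)}$, or $a(s)=b$, in which case $s\in S$ and $y^j_s\ge\varphi_b+2\delta=\psi_b$.

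Consider the joint density, up to round $t$, of all observations in run~I and those of player $j$ in run~II. It is a product of one conditional density per observation. All locations are nonpositive, so the factor of a retained observation $y^i_s$ is at most $e^{-y^i_s}$. After applying this bound, integrate out the observations of player $j$ in run~I, latest first; each integral equals $1$. Thus the spliced array has density at most $\prod_{i,\,s\le t}e^{-y^i_s}$. On $D_t$, the density under $\psi$ is at least $e^{-Ct}$ times this product, since $\psi_a\ge v-\delta$. Integrating $g$ over $D_t$ and then over $\xi$ proves~\eqref{eq:com}.

\emph{Step~3: Player $j$ must keep returning to $b_j$.} Let $t_k=\tau_{2k}$, $J_k=(t_k,t_{k+1}]$ and $\kappa=\lfloor(\log^*T)/2\rfloor$. For $0\le k<\kappa$, let $G_k$ be the event that player $j$ avoids $b_j$ throughout $J_k$. Under $Q$ this refers to run~II.

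Let $g_k$ be the probability that player $j$ avoids $b_j$ throughout $J_k$ if it continues from $(\xi,y^j_1,\dots,y^j_{t_k})$ with fresh observations of location $v$. Every arm with $a_j\ne b_j$ has location $v$ under both $\varphi$ and $\psi$. Hence $g_k$ is the conditional probability of $G_k$ under $\psi$, given $\xi$ and the first $t_k$ rounds. It is also the conditional probability of $G_k$ under $Q$, given $\xi$, all of run~I, and the first $t_k$ rounds of run~II.

Put $p=1-e^{-\delta}$. Under $\psi$, the event $G_k$ contributes at least $p|J_k|$ to $\sum_tp_{a(t)}$. Since $H_T\subseteq H_{t_k}$, inequality~\eqref{eq:com} gives
\begin{align*}
Q(H_T\cap G_k)&\le\E_Q[\one_{H_{t_k}}g_k]\le e^{Ct_k}\Pr\nolimits_\psi(G_k)\\
&\le\frac{e^{Ct_k}}{p|J_k|}\,\bar R_T(\psi).
\end{align*}

\emph{Step~4: Summing.} Under $\varphi$, each use of $b_j$ contributes $p$ to $\sum_tp_{a(t)}$. Also $Q(G_k^c)\ge Q(H_T)-Q(H_T\cap G_k)$. Therefore
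\[
\bar R_T(\varphi)\ge p\sum_{k<\kappa}Q(G_k^c)\ge p\kappa\,Q(H_T)-C_0\bar R_T(\psi),
\]
where $C_0=\sum_{k\ge0}e^{Ct_k}/|J_k|$. This series converges because $t_{k+1}=2^{2^{t_k}}$. The theorem follows from~\eqref{eq:H} and~\eqref{eq:norm}.
\end{proof}

\subsection{A matching protocol}

In \texttt{mTower} (Algorithm~\ref{alg:tower}), each player keeps a default action $c_i$. The default arm $c=(c_1,\dots,c_M)$ is challenged by every joint arm at tower-spaced times. A player withdraws from a challenge once it has an observation below its estimate of $\theta_c$. Later samples of that challenge may then be attributed to the wrong arm. This is harmless, because when the estimates are valid nobody is the first to withdraw from an optimal arm. A short prearranged survey, with nondecreasing integer sample sizes $0=n_0\le n_1\le\cdots$, lets the players skip most challenges.

\begin{algorithm}[t]
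\caption{\texttt{mTower}, player $i$ (initially $c_i=1$)}\label{alg:tower}
\begin{algorithmic}[1]
\FOR{phase $k=1,2,\dots$, with $m_k=2k\tau_k$}
\STATE \emph{Survey.} Play each joint arm $n_k-n_{k-1}$ times in a fixed order. Let $U^i_a$ be the smallest observation of $a$ in all surveys so far.
\STATE \emph{Measure.} Play $c_i$ for a block of $m_k$ rounds. Let $\ell^i$ be the smallest observation minus $1/k$.
\STATE \emph{Challenge.} Give each $a\in\A$ a block of $m_k$ rounds. If $U^i_a<\ell^i$, withdraw at once. Otherwise play $a_i$, and withdraw after the first observation below $\ell^i$. After withdrawing, play $c_i$ for the rest of the block.
\STATE Let $s^i$ be the largest of the $N$ challenge-block minima, minus $1/k$.
\STATE \emph{Exploit.} For $\tau_{k+1}$ rounds, play $c_i$, and redraw $c_i$ uniformly after each observation below $s^i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

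\begin{theorem}\label{thm:Cup}
Let $q=1-e^{-d/2}$. Under \texttt{mTower},
\[
R_T\le Nn_{\log^*T}+\frac{NM^2}{q}\sum_{k=1}^{\log^*T}e^{-n_kd/2}+O(1),
\]
where the last term depends on $\theta$ but not on $T$.
\end{theorem}

\begin{proof}
Phase $k\ge2$ begins after round $\tau_k$, so at most $\log^*T$ phases begin by round $T\ge2$. Their surveys account for the first term. The remaining rounds of the phases with $k<2/d$ cost $O(1)$, so let $k\ge2/d$. As $\Delta_a\le1$, it suffices to count suboptimal rounds.

\emph{Step~1: Good event.} Let $\G_k$ be the event that every player's smallest noise in each of the $N+1$ blocks of phase $k$ is at most $1/k$. Then
\[
\Pr(\G_k^c)\le M(N+1)e^{-2\tau_k}=O(\tau_{k+1}^{-2}).
\]
On $\G_k$, Lemma~\ref{lem}(i) gives $\ell^i\le\theta^\star$ and $s^i\le\theta^\star$. If $a$ is optimal, then $U^i_a\ge\theta^\star\ge\ell^i$, so everyone enters its challenge. The observations there are at least $\theta^\star$, so by induction nobody withdraws. Thus on $\G_k$ the challenges of optimal arms cost nothing, and
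\begin{equation}\label{eq:asp}
\theta^\star-d/2\le s^i\le\theta^\star\quad\text{for all }i.
\end{equation}

\emph{Step~2: Exploitation.} Under~\eqref{eq:asp}, an optimal default arm is never left. From a suboptimal one, all players redraw and land on $a^\star$ with probability at least $r=q^M/N$ per round. Let $\beta_k$ be the probability that $c$ is suboptimal at the start of phase $k$. Then
\[
\beta_{k+1}\le\Pr(\G_k^c)+(1-r)^{\tau_{k+1}}=O(\tau_{k+1}^{-2}).
\]
The expected cost of exploitation in phase $k$ is at most $\beta_k/r+\tau_{k+1}\Pr(\G_k^c)$, which is summable in $k$.

\emph{Step~3: Measurement and challenges.} The event that $c$ is suboptimal or $\G_k$ fails contributes at most $(N+1)m_k(\beta_k+\Pr(\G_k^c))=O(k/\tau_k)$, which is also summable. It remains to bound the cost of a challenge by a suboptimal arm $a$ when $c$ is optimal.

In that case $\ell^i\ge\theta^\star-d/2$ for all $i$. Everyone withdraws at once unless some $U^i_a\ge\theta_a+d/2$, which has probability at most $Me^{-n_kd/2}$. In any suboptimal round of the block, some player has not yet withdrawn, since otherwise $c$ would be played. That player withdraws after the round with probability at least $q$. Given the past, the block therefore has at most $M/q$ suboptimal rounds in expectation. Summing over $a$ and $k$ gives the second term.
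\end{proof}

\begin{corollary}\label{cor}
The following hold in Problem~C.

(i) A rate $f$ is attainable on the class of all instances if and only if $f(T)/\log\log^*T\to\infty$.

(ii) For $d_0>0$, a rate $f$ is attainable on the class $\{d\ge d_0\}$ if and only if $f(T)=\Omega(\log\log^*T)$.

(iii) Fix $\gamma<1$. If a protocol has $R_T=O((\log^*T)^\gamma)$ on every instance, then $R_T(\theta)/\log\log^*T\to\infty$ on every instance $\theta$ with a suboptimal line.
\end{corollary}

\begin{proof}
Suppose $f$ is attainable. Fix $\theta$ in the class with a unique optimum, and choose $A>0$ with $R_T(\theta)/\Delta_{\min}(\theta)\le Af(T)$. If $\varphi$ and $\psi$ belong to the class, Theorem~\ref{thm:Clow} gives $f(T)e^{2\delta Af(T)}=\Omega(\log^*T)$. Hence $f\to\infty$ and
\[
\liminf_{T\to\infty}\frac{f(T)}{\log\log^*T}\ge\frac1{2\delta A}.
\]
Letting $\delta\to0$ proves necessity in (i). Taking $\delta=d_0$ proves it in (ii), since the positive location gaps of $\varphi$ and $\psi$ are at least $\delta$. In (iii), the theorem gives $\liminf R_T(\theta)/\log\log^*T\ge(1-\gamma)\Delta_{\min}(\theta)/(2\delta)$ for every $\delta>0$.

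For sufficiency in (i), take $n_k=\lfloor\inf\{f(T):\log^*T\ge k\}\rfloor$ for $k\ge1$. Then $n_{\log^*T}\le f(T)$ and $n_k/\log k\to\infty$, so the series in Theorem~\ref{thm:Cup} converges for every $d>0$. For (ii), take $n_k=\lceil(4/d_0)\log k\rceil$.
\end{proof}

The schedule in~\cite{feng} contains a diverging factor $w(t)$ to compensate for unknown gaps. Parts (i) and (ii) show that on this family such a factor is necessary for every protocol, and that it multiplies $\log\log^*T$ rather than $\log T$.

\subsection{Unique optimal arms}

The instance $\varphi$ has tied optimal arms, and the lower bound needs them. If tied instances are excluded, the players can use a roll call to verify that everyone took part in a survey. In \texttt{mRollCall} (Algorithm~\ref{alg:roll}), the number $z^i$ records the result of player $i$'s latest verification.

\begin{algorithm}[t]
\caption{\texttt{mRollCall}, player $i$ (initially $c_i=1$, $z^i=\infty$)}\label{alg:roll}
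\begin{algorithmic}[1]
\FOR{phase $k=1,2,\dots$}
\STATE \emph{Measure.} Play $c_i$ for $k^2(k+1)$ rounds. Let $\ell^i$ be the smallest observation minus $1/k$. Be \emph{content} if $z^i<\ell^i$, and \emph{active} otherwise.
\STATE \emph{Alarm} (one round). If active, play a uniformly random action. If content, play $c_i$, and become active if the observation is below $\ell^i$.
\STATE \emph{Roll call} ($M$ rounds). Play $c_i$, except that an active player $i$ plays a different action in the $i$th round.
\STATE \emph{Survey} (one round for each $a\in\A$). Play $a_i$ if active, and $c_i$ if content.
\IF{active}
\STATE Set $z^i$ to the maximum of the $M$ roll-call observations and the second largest survey observation.
\STATE If $z^i\ge\ell^i$, redraw $c_i$ uniformly and set $z^i=\infty$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unique}
Under \texttt{mRollCall}, $\sup_TR_T(\theta)<\infty$ for every $\theta$ with a unique optimal arm.
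\end{theorem}

\begin{proof}
Let $\G_k$ be the event that each player's smallest noise in the $k$th measurement is at most $1/(k(k+1))$. It is independent of earlier phases, and $\Pr(\G_k^c)\le Me^{-k}$. On $\G_k$,
\begin{equation}\label{eq:level}
\theta_c-\tfrac1k\le\ell^i\le\theta_c-\tfrac1{k+1}\quad\text{for all }i.
\end{equation}
Let $g$ be the smallest positive difference between two locations, and put $q=1-e^{-g/2}$. Take $k$ so large that $1/k\le g/2$ and $Me^{-k}\le1/2$. On $\G_k$, an arm with location below $\theta_c$ gives each player an observation below $\ell^i$ with probability at least $q$.

\emph{Step~1: Content players can be woken.} Suppose $\G_k$ holds, $c$ is suboptimal, and the set $I$ of players who are content after the measurement is nonempty. We claim that some arm agrees with $c$ on $I$ and has location below $\theta_c$.

Choose $i\in I$ whose $z^i$ was set most recently, say in phase $k'<k$. A redraw resets $z$ to $\infty$, so every member of $I$ already had its present default in phase $k'$. Since $z^i<\ell^i<\theta_c$, every arm played in the roll call of phase $k'$ has location below $\theta_c$. If some player $j$ lies outside $I$, the $j$th of these arms proves the claim.

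Otherwise $I$ contains everyone, and the default arm in phase $k'$ was $c$. All $M$ roll-call arms differed from $c$, so all players were active and the survey visited every arm. At least $N-1$ arms then have location at most $z^i<\theta_c$. This makes $c$ optimal, a contradiction.

\emph{Step~2: Leaving a suboptimal default.} Suppose $c$ is suboptimal and $\G_k$ holds. By Step~1, everyone is active after the alarm with probability at least $q^M/N$. With probability at least $e^{-M\max_ad_a}$, all players then observe values above $\theta^\star$ in the first roll-call round, and so they all redraw. They land on $a^\star$ with probability $1/N$.

\emph{Step~3: Settling.} Call phase $k$ \emph{settled} if it starts with $c=a^\star$ and $z^i<\theta^\star-1/k$ for all $i$. Suppose that $c=a^\star$ and $\G_k$ holds. If everyone is content after the measurement, then by~\eqref{eq:level} nobody wakes, the phase has no regret, and phase $k+1$ is settled. This is always the case when phase $k$ is settled.

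If someone is active, the alarm arm differs from $a^\star$ with probability at least $1/2$. By uniqueness it is then suboptimal, and everyone ends up active with probability at least $q^M$. The $M$ roll-call arms and $N-1$ of the survey arms are then suboptimal too. With probability at least $q^{M(M+N)}$, every player obtains $z^i<\ell^i$, and phase $k+1$ is settled by~\eqref{eq:level}.

\emph{Step~4: Summing.} Let $u_k$ be the probability that phase $k$ is not settled. Steps 2 and 3 give $r>0$ such that $u_{k+2}\le(1-r)u_k+2Me^{-k}$ for all large $k$. So $u_k$ decays geometrically. Phase $k$ has expected regret $O(k^3(u_k+Me^{-k}))$, which is summable.
\end{proof}

\subsection{Worst-case regret}

We finally match Theorem~\ref{thm:Blow}. Suppose first that $T$ is known, and let $L=\lceil\log T\rceil\ge3$. The protocol \texttt{mThreads} interleaves $2N$ \emph{threads}: one fast and one slow thread start at each joint arm. Each player stores its own component of every thread's current arm. In sweep $n=1,2,\dots$, the team plays each fast thread once, in a fixed order. If $n\equiv1\pmod L$, it also plays each slow thread once.

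Before round $t$, let $n_x$ be the number of plays of thread $x$, and let $W^i_x$ be the smallest observation of player $i$ in those plays. The player's aspiration is
\[
s^i_t=\max_{x:\,n_x\ge1}\left(W^i_x-\lambda/n_x\right),\qquad\max\emptyset=-\infty .
\]
Here $\lambda=4\log L$ if the thread played in round $t$ is fast, and $\lambda=4L$ if it is slow. A player whose observation is below $s^i_t$ redraws its component of that thread uniformly. The slow threads limit the damage when the fast threads lose the optimum.

\begin{theorem}\label{thm:minimax}
Under \texttt{mThreads}, $\sup_\theta R_T(\theta)=O(\log\log T)$. Hence the minimax regret is $\Theta(\log\log T)$ in both Problem~B and Problem~C.
\end{theorem}

\begin{proof}
Fix one thread, with parameter $\lambda$. Sums over $t$ range over its rounds, and constants depend only on $M$ and $N$.

\emph{Step~1: Aspirations rarely overshoot.} Let $o_t=\sum_i(s^i_t-\theta^\star)_+$. Lemma~\ref{lem}(i) gives $\E(W^i_x-\lambda/n_x-\theta^\star)_+\le e^{-\lambda}/n_x$. In sweep $n$, every thread already played has $n_x\ge n/(2L)$. Hence
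\begin{equation}\label{eq:over}
\E\sum_to_t\le\sum_{n\le T}\frac{4MNLe^{-\lambda}}n=O(L^2e^{-\lambda}).
\end{equation}
While a thread is at $a^\star$, the conditional probability of a redraw is at most $o_t$. Let $F_1$ and $F_2$ be the events that the fast thread and the slow thread started at $a^\star$, respectively, are never redrawn. Applying~\eqref{eq:over} to these two threads gives $\Pr(F_1^c)=O(L^{-2})$ and $\Pr(F_2^c)=O(1/T)$.

\emph{Step~2: Rounds with low aspirations.} Call round $t$ \emph{lax} if $a(t)$ is suboptimal and $s^i_t<\theta^\star-d_{a(t)}/2$ for some $i$. Let $\Lambda$ be the sum of $p_{a(t)}$ over the lax rounds of our thread.

On $F_1$, all aspirations in sweep $n\ge2$ are at least $\theta^\star-\lambda/(n-1)$. A lax round on arm $a$ thus requires $n<1+2\lambda/d_a$. A fast thread has at most $1+2\lambda/d_a$ such rounds, and a slow thread has at most $1+2\lambda/(Ld_a)$. Since $p_a\le\min\{1,d_a\}$, both cases give $\Lambda=O(\log L)$.

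On $F_2$, the aspirations are at least $\theta^\star-\lambda L/(n-1)$, and the same count gives $\Lambda=O(L\log L)$. In all cases $\Lambda\le T$. By Step~1, $\E\Lambda=O(\log L)$.

\emph{Step~3: The other rounds.} Let $h$ be the Hamming distance from the thread's arm to $a^\star$. Put $D=2N(M+1)+1$ and $\Phi=-D^{-h}$. Condition on the history before round $t$, and write $p=p_{a(t)}$. The noise density is at most $1$, so some player redraws with probability at most $Mp+o_t$. This raises $\Phi$ by at most $D^{-h}\le1$.

Suppose the round is suboptimal and not lax, and fix a player $i$ whose component differs from $a^\star_i$. It redraws with probability at least $1-e^{-d_{a(t)}/2}\ge p/2$, and then picks $a^\star_i$ with probability $1/K_i$. Independently, each other player $j$ keeps its component with probability at least $1/K_j$. So $\Phi$ falls by $(D-1)D^{-h}$ with probability at least $p/(2N)$. Its expected change is at most
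\[
D^{-h}\bigl(Mp+o_t-(M+1)p\bigr)\le o_t-D^{-M}p .
\]
The same bound holds in optimal rounds, where $p=0$. In lax rounds the expected change is at most $Mp+o_t$.

\emph{Step~4: Summing.} Since $-1\le\Phi\le0$, adding the expected changes gives
\[
\E\sum_tp_{a(t)}\le D^M\Bigl(1+\E\sum_to_t+(M+1)\E\Lambda\Bigr).
\]
This is $O(\log L)$ by Steps 1 and 2. Sum over the $2N$ threads and apply~\eqref{eq:norm}. The protocol can also be run in Problem~B, and Theorem~\ref{thm:Blow} supplies the lower bound.
\end{proof}

Knowledge of $T$ is unnecessary. If the protocol is restarted with horizons $2^{2^{2^j}}$, $j=1,2,\dots$, the $j$th run costs $O(2^j)$, and the total remains $O(\log\log T)$.

\section{The Benchmark Instance}

We report no simulations, but the theorems apply directly to the instance simulated in~\cite{feng}. It has two players with two actions each, $\alpha=2$, and means $(0.44,0.57,0.91,0.25)$.

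In Problem~A, Theorem~\ref{thm:A} bounds the regret at every horizon by
\[
\sum_{a\ne a^\star}\frac{\Delta_a}{p_a}=\sum_{a\ne a^\star}\frac{(\mu^\star)^2}{\mu^\star+\mu_a}<1.9 .
\]
The algorithm of~\cite{feng}, which uses only a moment bound, has a reported regret of $214$ at $T=10^6$. In Problem~B the regret is bounded by Theorem~\ref{thm:B}. In Problem~C the answer depends on what the team must guarantee on other instances. \texttt{mRollCall} has bounded regret here, but by Corollary~\ref{cor}(iii) no protocol with this property has regret $O((\log^*T)^\gamma)$ on all instances, for any $\gamma<1$. \texttt{mTower} attains any prescribed rate $\omega(\log\log^*T)$, here and on every other instance.

\section{Conclusion}

For Pareto rewards with a common shape, each kind of asymmetry has its own cost. Making rewards private raises the minimax regret from a constant to $\log\log T$, and hiding the actions as well does not change that order. On fixed instances either asymmetry alone leaves the regret bounded, while the two together admit exactly the rates that grow faster than $\log\log^*T$.

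These results have two limitations. First, the upper bounds use the sharp lower endpoint of the Pareto law. They do not settle the rate of Problem~C over the whole moment class of~\cite{feng}, where even a single learner needs order $\log T$. Second, only the dependence on $T$ is tight. The constants in our protocols for Problem~C grow rapidly with $M$ and $N$, and we have not tried to optimize them.

\end{document}
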